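# Generalized Hotelling templates and their limits form a complete class of channels for Gaussian image classes with unequal means

Claude

*Autonomous unpublished manuscript*

## Abstract

For two Gaussian classes with equal means, Kupinski and Clarkson showed that the $L$ channels maximizing the ideal-observer area under the ROC curve (AUC) are eigenvectors of the ratio of the covariance matrices. We remove the equal-mean assumption for every $L$. The eigenvectors are replaced by generalized Hotelling templates, which solve $[\gamma\mathbf K_1+(1-\gamma)\mathbf K_2]\mathbf t=c\,\mathbf s$ with real $\gamma$ and $c$, where $\mathbf s$ is the mean difference. The outputs of any $L$ channels can be reproduced in distribution, in both classes at once, by adding noise to combinations of $L$ templates or to a limit of such combinations. Hence no point of the ROC curve is lost by restricting attention to this family. The result extends to any number of classes, and to Gaussian mixtures, provided the covariance matrices lie on a line. For the two-class AUC and four divergences no limit is needed. For generic statistics of two Gaussian classes on $M>L$ pixels, the channel search is reduced from $L(M-L)$ variables to $L$. For strong signals, no family of lower dimension can then match every attainable ROC curve.

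## 1. INTRODUCTION

Many imaging tasks require a decision between two classes whose images differ in both mean and covariance. A lesion, for example, may change the brightness and the texture of a region. For Gaussian data the ideal observer is then quadratic, and it is costly to apply to a large image. A channelized quadratic observer first reduces the $M\times1$ image $\mathbf g$ to

$$\mathbf v=\mathbf T\mathbf g,\tag{1}$$

where the $L$ rows of $\mathbf T$ are the channels. The design problem is to choose $\mathbf T$.

Let $\mathbf K_1$ and $\mathbf K_2$ be the class covariance matrices and $\mathbf s$ the difference of the class means. Kupinski and Clarkson [1] solved the design problem for Gaussian classes with $\mathbf s=\mathbf 0$. The AUC, Jeffreys' divergence (J) and the Bhattacharyya figure of merit G(0) are then all maximized by the eigenvectors of $\mathbf K_2^{-1}\mathbf K_1$ with the $L$ largest values of $\kappa+\kappa^{-1}$, where $\kappa$ is the eigenvalue. They left the case $\mathbf s\ne\mathbf 0$ open, and their simulations suggested that it requires channels that are not eigenvectors.

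In this work we identify those channels. We call a solution of

$$[\gamma\mathbf K_1+(1-\gamma)\mathbf K_2]\,\mathbf t=c\,\mathbf s,\qquad \gamma,c\in\mathbb R,\tag{2}$$

a generalized Hotelling template. The usual Hotelling template has $\gamma=1/2$, and the eigenvectors with $\kappa\neq1$ are the solutions with $c=0$. Our main result is that, for Gaussian classes, every channel matrix is a noisy version of a matrix built from $L$ templates, or of a limit of such matrices. The replacement does not depend on the figure of merit (FOM), the class priors or the decision threshold.

Section 2 reviews related work and Section 3 fixes notation. Section 4 derives optimality conditions, and Section 5 uses them to prove the main result. Section 6 treats the AUC and the other four FOMs of [1], and recovers the equal-mean theorem. Section 7 gives the reduction to $L$ variables for generic statistics. Section 8 examines how far the family can be reduced further.

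## 2. RELATED WORK

### A. Eigenanalysis for Equal Means

Kadota and Shepp [2] showed that eigenvector channels are optimal for the Hellinger integral and for J when the means agree; see also [3]. The AUC was added in [1]. Dwivedi, Wang and Tajer [4] solved the zero-mean problem for five $f$-divergences, including total variation, and used numerical optimization for nonzero means.

### B. Channels for Unequal Means

Vectors of the form (2) are classical for a single channel. They appear in Kullback's maximization of J [5], in the admissible linear classifiers of Anderson and Bahadur [6], and in the treatment of general criteria by Peterson and Mattson [7]. Bajović, Sinopoli and Xavier [8] solved the one-channel problem globally for the Kullback–Leibler (KL) and Chernoff distances, and added further channels greedily.

For several channels, Gaynanova and Wang [9] use the templates with $\gamma=0$ and $\gamma=1$. Chen and Kortje [10] describe the general problem as largely unsolved and propose two rules, one of which combines a single template with $L-1$ eigenvectors. A kernel version appears in [11]. We are not aware of an earlier complete-class theorem, or a description of the AUC-optimal channels, for unequal means and arbitrary $L$.

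### C. Comparison of Experiments

Ranking data sets by whether one can simulate the other is due to Blackwell [12]. For linear Gaussian models with known covariance it was developed by Hansen and Torgersen [13]. We use one standard consequence of [12]. If one ideal-observer ROC curve is everywhere at least as high as another, then its class-2 expectation of every convex function of the likelihood ratio is at least as large.

### D. Relation to Model Reduction

Spans of vectors of the form (2) are rational Krylov spaces. They also arise from the optimality conditions of $\mathcal H_2$ model reduction [14,15], and the divided-difference matrices in Section 7 are the Loewner matrices of that subject [16]. The reflection step in Section 4 adapts the usual argument for global optimality under one quadratic constraint [17].

## 3. FORMULATION OF THE PROBLEM

A dagger denotes the transpose, $\succeq$ denotes the positive semidefinite order, and $\nu(\mathbf A)$ is the number of negative eigenvalues of a symmetric matrix $\mathbf A$. Both $\mathbf K_1$ and $\mathbf K_2$ are positive definite, and $1\le L\le M$. We subtract the class-2 mean from the data, so that the two Gaussian classes are $\mathcal N(\mathbf s,\mathbf K_1)$ and $\mathcal N(\mathbf 0,\mathbf K_2)$. Define

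$$\mathbf B=\mathbf K_1-\mathbf K_2,\qquad \mathbf K(\gamma)=\mathbf K_2+\gamma\mathbf B.\tag{3}$$

Let $pr_1$ and $pr_2$ be the densities of $\mathbf v$, let $\langle\cdot\rangle_i$ denote expectation under $pr_i$, and put $\lambda=\ln(pr_1/pr_2)$. The five FOMs of [1] are

- $\mathrm{KL1}=\langle\lambda\rangle_1$ and $\mathrm{KL2}=-\langle\lambda\rangle_2$;
- $\mathrm J=\mathrm{KL1}+\mathrm{KL2}$;
- $\mathrm{G(0)}=-4\ln\int\sqrt{pr_1pr_2}$;
- the AUC of the decision variable $\lambda$.

If $\mathbf T$ is rank deficient, they are computed from a basis of its rows. Each FOM depends only on the row space and is continuous on the Grassmannian $\mathbf{Gr}(L,M)$. None increases when outputs are discarded or class-independent noise is added.

Our main result holds for a larger model. Let $\mathbf S$ be an $M\times r$ matrix with column space $\mathcal S$. Given hidden variables $\boldsymbol\theta\in\mathbb R^r$ and $\tau\in\mathbb R$ with $\mathbf K(\tau)\succeq\mathbf 0$, suppose that

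$$\mathbf g\sim\mathcal N\big(\mathbf S\boldsymbol\theta,\ \mathbf K(\tau)\big).\tag{4}$$

A class is any probability distribution for $(\boldsymbol\theta,\tau)$. The two Gaussian classes above have $\mathbf S=\mathbf s$, with $(\theta,\tau)$ equal to $(1,1)$ and $(0,0)$. Define

$$\mathbf C(\mathbf T)=\mathbf T\mathbf K_2\mathbf T^\dagger,\qquad \mathbf D(\mathbf T)=\mathbf T\mathbf B\mathbf T^\dagger .\tag{5}$$

Given the hidden variables, $\mathbf{Tg}$ has mean $\mathbf{TS}\boldsymbol\theta$ and covariance $\mathbf C(\mathbf T)+\tau\mathbf D(\mathbf T)$.

We say that an $L\times M$ matrix $\mathbf X$ *dominates* $\mathbf T$ if

$$\mathbf{XS}=\mathbf{TS},\qquad \mathbf D(\mathbf X)=\mathbf D(\mathbf T),\qquad \mathbf N:=\mathbf C(\mathbf T)-\mathbf C(\mathbf X)\succeq\mathbf 0.\tag{6}$$

In that case, with independent noise $\mathbf n\sim\mathcal N(\mathbf 0,\mathbf N)$, the vectors $\mathbf{Xg}+\mathbf n$ and $\mathbf{Tg}$ have the same distribution for every $(\boldsymbol\theta,\tau)$. We call $\mathbf T$ *irreducible* if (6) forces $\mathbf N=\mathbf 0$. This property is preserved when $\mathbf T$ is multiplied on the left by an invertible matrix.

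### Optimization Problem

Find a small set of channel matrices that is *complete*, meaning that every $L\times M$ matrix is dominated by one of its members.

The candidates are as follows. We call $\mathbf T$ a *template matrix* if there are an invertible $L\times L$ matrix $\mathbf R$ and real numbers $\gamma_1,\dots,\gamma_L$ such that the rows $\mathbf t_l^\dagger$ of $\mathbf{RT}$ satisfy

$$\mathbf K(\gamma_l)\,\mathbf t_l\in\mathcal S,\tag{7}$$

$$\mathbf x^\dagger\mathbf K(\gamma_l)\mathbf x\ge0\quad\text{whenever}\quad\mathbf S^\dagger\mathbf x=\mathbf 0\ \text{ and }\ \mathbf T\mathbf K(\gamma_l)\mathbf x=\mathbf 0 .\tag{8}$$

The rows are allowed to be dependent. For two Gaussian classes, (7) is the template equation (2). Condition (8) will replace the rule that the chosen eigenvalues be extreme.

## 4. STATIONARY CHANNELS

Adding common noise changes $\mathbf C$ and leaves $\mathbf D$ and $\mathbf{TS}$ fixed. The following result applies to any cost that such noise strictly increases to first order.

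### Proposition 1

Let $\Phi$ be a function of two symmetric $L\times L$ matrices that is differentiable at $(\mathbf C(\mathbf T),\mathbf D(\mathbf T))$, with partial gradients $\boldsymbol\Lambda$ and $\mathbf G$ there. Suppose that $\boldsymbol\Lambda$ is positive definite, that $\mathbf T$ is irreducible, and that $\mathbf T$ locally minimizes $\Phi(\mathbf C(\mathbf X),\mathbf D(\mathbf X))$ among matrices with $\mathbf{XS}=\mathbf{TS}$. Then $\mathbf T$ is a template matrix.

### Proof

The derivative of the cost in a direction $\mathbf E$ is

$$2\operatorname{tr}\big[\mathbf E^\dagger(\boldsymbol\Lambda\mathbf T\mathbf K_2+\mathbf G\mathbf T\mathbf B)\big].\tag{9}$$

It vanishes whenever $\mathbf{ES}=\mathbf 0$, so the rows of $\boldsymbol\Lambda\mathbf T\mathbf K_2+\mathbf G\mathbf T\mathbf B$ lie in $\mathcal S$. Since $\boldsymbol\Lambda$ is positive definite and $\mathbf G$ is symmetric, there is an invertible $\mathbf R$ with

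$$\boldsymbol\Lambda=\mathbf R^\dagger\mathbf R,\qquad \mathbf G=\mathbf R^\dagger\operatorname{diag}(\gamma_1,\dots,\gamma_L)\mathbf R$$

and all $\gamma_l$ real. Multiplying by $(\mathbf R^\dagger)^{-1}$ gives (7). We now replace $\mathbf T$ by $\mathbf{RT}$ and transform $\Phi$ accordingly, so that $\boldsymbol\Lambda=\mathbf I$ and $\mathbf G=\operatorname{diag}(\gamma_1,\dots,\gamma_L)$.

Suppose that (8) fails for $\gamma=\gamma_l$ at a vector $\mathbf x$. Since $\mathbf x^\dagger\mathbf K(\gamma)\mathbf x<0<\mathbf x^\dagger\mathbf K_2\mathbf x$, we have $\mathbf x^\dagger\mathbf B\mathbf x\ne0$. For every $k$, both $\mathbf t_k^\dagger\mathbf K(\gamma)\mathbf x$ and $\mathbf t_k^\dagger\mathbf K(\gamma_k)\mathbf x$ vanish, the latter by (7). Thus $\mathbf t_k^\dagger\mathbf B\mathbf x=0$ when $\gamma_k\ne\gamma$. We may therefore write

$$\mathbf{TBx}=b\,\mathbf y,\qquad \mathbf T\mathbf K_2\mathbf x=-\gamma b\,\mathbf y,$$

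where $b$ is a scalar and $\mathbf y$ is a unit vector supported on the indices with $\gamma_k=\gamma$.

The matrix $\mathbf X_\sigma=\mathbf T+\sigma\mathbf y\mathbf x^\dagger$ satisfies $\mathbf X_\sigma\mathbf S=\mathbf{TS}$ and

$$\begin{aligned}\mathbf D(\mathbf X_\sigma)-\mathbf D(\mathbf T)&=(2\sigma b+\sigma^2\mathbf x^\dagger\mathbf B\mathbf x)\,\mathbf y\mathbf y^\dagger,\\ \mathbf C(\mathbf X_\sigma)-\mathbf C(\mathbf T)&=(-2\sigma\gamma b+\sigma^2\mathbf x^\dagger\mathbf K_2\mathbf x)\,\mathbf y\mathbf y^\dagger.\end{aligned}\tag{10}$$

If $b\ne0$, take $\sigma=-2b/(\mathbf x^\dagger\mathbf B\mathbf x)$. Then $\mathbf D$ is unchanged, and $\mathbf C$ changes by the negative multiple $\sigma^2\mathbf x^\dagger\mathbf K(\gamma)\mathbf x$ of $\mathbf y\mathbf y^\dagger$. This contradicts irreducibility.

If $b=0$, the cost changes by $\sigma^2\mathbf x^\dagger\mathbf K(\gamma)\mathbf x+o(\sigma^2)$, which is negative for small $\sigma\neq0$. This contradicts local minimality. ∎

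## 5. A COMPLETE CLASS OF CHANNELS

The main result follows by choosing a cost that penalizes every violation of (6).

### Proposition 2

For any positive definite $\mathbf K_1,\mathbf K_2$ and any $\mathbf S$, every $L\times M$ matrix $\mathbf T$ is dominated by a matrix $\mathbf T_*$ that is a limit of $L\times M$ template matrices.

### Proof

For each positive integer $n$, define

$$\Phi_n(\mathbf C,\mathbf D)=\operatorname{tr}\exp\big(n[\mathbf C-\mathbf C(\mathbf T)]\big)+n\,\|\mathbf D-\mathbf D(\mathbf T)\|_F^2 .\tag{11}$$

Because $\mathbf K_2$ is positive definite, $\Phi_n(\mathbf C(\mathbf X),\mathbf D(\mathbf X))$ tends to infinity with $\|\mathbf X\|$. It therefore has a global minimizer $\mathbf X_n$ on the affine space $\mathbf{XS}=\mathbf{TS}$.

The gradient of $\Phi_n$ with respect to $\mathbf C$ is $n\exp(n[\mathbf C-\mathbf C(\mathbf T)])$, which is positive definite everywhere. Subtracting a nonzero $\mathbf N\succeq\mathbf 0$ from $\mathbf C$ thus strictly lowers $\Phi_n$, so $\mathbf X_n$ is irreducible. By Proposition 1, $\mathbf X_n$ is a template matrix.

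The cost at $\mathbf X=\mathbf T$ equals $L$, so the cost at $\mathbf X_n$ is at most $L$. Hence

$$\mathbf C(\mathbf X_n)\preceq\mathbf C(\mathbf T)+\frac{\ln L}{n}\,\mathbf I,\qquad \|\mathbf D(\mathbf X_n)-\mathbf D(\mathbf T)\|_F^2\le\frac Ln .\tag{12}$$

The first inequality bounds the sequence $\mathbf X_n$. By (12), any limit point $\mathbf T_*$ satisfies (6). ∎

An observer given $\mathbf T_*\mathbf g$ can add the noise $\mathbf n$ and then imitate any observer given $\mathbf{Tg}$. This has four consequences.

1. **Two arbitrary Gaussian classes.** The ideal-observer ROC curve for $\mathbf T_*$ is everywhere at least as high as that for $\mathbf T$. The Bayes error is no larger for any prior, and every $f$-divergence is at least as large.

2. **More classes.** For any number of Gaussian classes with arbitrary means and covariances of the form $\mathbf K(\tau)$, take $\mathcal S$ to be the span of the mean differences. Every Bayes risk is then no larger for $\mathbf T_*$.

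3. **Mixtures.** The same holds for the non-Gaussian classes obtained by making $(\boldsymbol\theta,\tau)$ random in (4). An example is a signal of random amplitude and shape in $\mathcal S$, together with a texture of random strength. The matrix $\mathbf T_*$ does not depend on the distribution of these variables.

4. **Noisy channels.** The comparison survives the addition of the same independent internal noise, with any distribution, to the outputs of both matrices. The outputs of $\mathbf T_*$ have the same means as those of $\mathbf T$ and no larger variances, so upper limits on output power are also respected.

## 6. AUC, J, G(0), KL1 AND KL2

We now return to two Gaussian classes, with $\mathbf S=\mathbf s$. For the five FOMs, the limit in Proposition 2 can be dispensed with.

Call a nonzero combination $\mathbf y^\dagger\mathbf T$ of the channels *idle* if $\mathbf D(\mathbf T)\mathbf y=\mathbf 0$ and $\mathbf y^\dagger\mathbf{Ts}=0$. Choose a basis of the row space consisting of this channel and others that are $\mathbf K_2$-orthogonal to it. They are then also $\mathbf K_1$-orthogonal to it. The idle output is independent of the rest and has the same distribution in both classes, so deleting it leaves $\lambda$ unchanged.

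### Proposition 3

Consider two distinct Gaussian classes with arbitrary means and positive definite covariances. Let $F$ be the AUC, J, G(0), KL1 or KL2, and let $\mathbf T$ be a full-rank global maximizer of $F$ among $L\times M$ matrices. After idle combinations are deleted, $\mathbf T$ is an irreducible template matrix. In particular, $F$ is maximized by at most $L$ channels that satisfy (2) and (8).

### Proof

Delete idle combinations until none remains. At least one row is left, because the classes are distinct. The resulting matrix, still called $\mathbf T$, maximizes $F$ among matrices of its size. Write $\mathbf d=\mathbf{Ts}$, $\mathbf C_0=\mathbf C(\mathbf T)$ and $\mathbf D_0=\mathbf D(\mathbf T)$, and let $\lambda$ be its log-likelihood ratio.

For $\mathbf y\ne\mathbf 0$, the directional derivative

$$\partial_{\mathbf y}\lambda(\mathbf v)=\mathbf y^\dagger\big[\mathbf C_0^{-1}\mathbf v-(\mathbf C_0+\mathbf D_0)^{-1}(\mathbf v-\mathbf d)\big]$$

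is not identically zero. Otherwise $\mathbf y'=\mathbf C_0^{-1}\mathbf y=(\mathbf C_0+\mathbf D_0)^{-1}\mathbf y$ would satisfy $\mathbf D_0\mathbf y'=\mathbf 0$ and $\mathbf d^\dagger\mathbf y'=0$, giving an idle combination.

Let $\widehat F(\mathbf C,\mathbf D)$ be the FOM of the pair $\mathcal N(\mathbf d,\mathbf C+\mathbf D)$ and $\mathcal N(\mathbf 0,\mathbf C)$. For the four divergences, put $\Psi=\widehat F$. For the AUC, let $\Psi(\mathbf C,\mathbf D)$ be the AUC that the fixed decision variable $\lambda$ attains on this pair. In every case $\Psi$ is smooth near $(\mathbf C_0,\mathbf D_0)$, and $\Psi\le\widehat F$ with equality at that point. Thus $\mathbf T$ locally maximizes $\Psi(\mathbf C(\mathbf X),\mathbf D(\mathbf X))$ subject to $\mathbf{Xs}=\mathbf d$.

Appendix A shows that, because $\partial_{\mathbf y}\lambda\not\equiv0$,

$$\frac{d}{d\epsilon}\Psi(\mathbf C_0+\epsilon\,\mathbf y\mathbf y^\dagger,\mathbf D_0)\Big|_{\epsilon=0}<0\qquad\text{for all }\mathbf y\ne\mathbf 0.\tag{13}$$

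The gradient of $\Phi=-\Psi$ with respect to $\mathbf C$ is therefore positive definite.

Suppose that $\mathbf X$ dominates $\mathbf T$ with $\mathbf N\ne\mathbf 0$. Adding noise of covariance $(1-\epsilon)\mathbf N$ to its outputs gives, for small $\epsilon>0$,

$$F(\mathbf X)\ge\widehat F(\mathbf C_0-\epsilon\mathbf N,\mathbf D_0)\ge\Psi(\mathbf C_0-\epsilon\mathbf N,\mathbf D_0)>F(\mathbf T).$$

This is impossible, so $\mathbf T$ is irreducible and Proposition 1 applies. ∎

To evaluate the AUC, choose a basis in which the outputs are independent, with distribution $\mathcal N(d_l,\mu_l)$ in class 1 and $\mathcal N(0,1)$ in class 2. Put $u=\alpha^2+\frac14$ and $P_l=1+u(\mu_l+\mu_l^{-1}-2)$. Appendix B gives

$$\mathrm{AUC}=1-\frac1{4\pi}\int_{-\infty}^\infty\prod_l P_l^{-1/2}\exp\left[-\frac{u\,d_l^2(1+\mu_l)}{2\mu_lP_l}\right]\frac{d\alpha}{u}.\tag{14}$$

The equal-mean theorem of [1] is the case $\mathbf s=\mathbf 0$. Condition (7) then says that $\mathbf t_l$ is an eigenvector of $\mathbf K_2^{-1}\mathbf K_1$ with eigenvalue $\kappa_l=1-1/\gamma_l$. For an unused eigenvector with eigenvalue $\kappa$, condition (8) reads

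$$\frac{\kappa-\kappa_l}{1-\kappa_l}\ge0 .$$

So the chosen eigenvalues above one are the largest, and those below one are the smallest. Finally, (14) with all $d_l=0$ increases with each $\mu_l+\mu_l^{-1}$, which gives the ranking by $\kappa+\kappa^{-1}$.

## 7. REDUCTION TO $L$ PARAMETERS

We call $\mathbf s$ *cyclic* if $\mathbf K_2^{-1}\mathbf K_1$ has $M$ distinct eigenvalues and none of its eigenvectors is orthogonal to $\mathbf s$. This holds outside a set of triples $(\mathbf K_1,\mathbf K_2,\mathbf s)$ of measure zero. In proofs we whiten the data so that $\mathbf K_2=\mathbf I$. For cyclic $\mathbf s$, a polynomial $p$ of degree less than $M$ with $p(\mathbf B)\mathbf s=\mathbf 0$ must then be zero.

We call $\boldsymbol\gamma\in\mathbb R^L$ *regular* if its entries are distinct and each $\mathbf K(\gamma_l)$ is invertible. For such $\boldsymbol\gamma$, let $\mathbf T_{\boldsymbol\gamma}$ be the matrix whose channels are $\mathbf t_l=\mathbf K(\gamma_l)^{-1}\mathbf s$.

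### Proposition 4

Consider two Gaussian classes with cyclic $\mathbf s$, and let $L<M$. Each $\mathbf T_{\boldsymbol\gamma}$ has full rank. Every $L\times M$ matrix is dominated by a matrix whose rows lie in a limit, in $\mathbf{Gr}(L,M)$, of row spaces of the $\mathbf T_{\boldsymbol\gamma}$. In particular, for each of the five FOMs,

$$\max_{\mathbf T}F(\mathbf T)=\sup_{\boldsymbol\gamma\ \text{regular}}F(\mathbf T_{\boldsymbol\gamma}).\tag{15}$$

### Proof

Let $\mathcal K$ be the $L$-dimensional span of $\mathbf s,\mathbf{Bs},\dots,\mathbf B^{L-1}\mathbf s$. For a nonzero polynomial $q$ of degree at most $L$, define

$$V_q=\{\mathbf x:\ q(\mathbf B)\mathbf x\in\mathcal K\}.\tag{16}$$

In an eigenbasis of $\mathbf B$, the range of $q(\mathbf B)$ consists of the vectors that vanish in a certain set of at most $L$ coordinates. By polynomial interpolation, elements of $\mathcal K$ take arbitrary values in those coordinates. The map $\mathbf x\mapsto q(\mathbf B)\mathbf x$ is therefore onto $\mathbb R^M/\mathcal K$. Its kernel $V_q$ has dimension $L$ and, since the rank is constant, depends continuously on $q$.

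Take $q(\beta)=\prod_l(1+\gamma_l\beta)$. If $(\mathbf I+\gamma_l\mathbf B)\mathbf t=c\,\mathbf s$, then

$$q(\mathbf B)\mathbf t=c\prod_{k\ne l}(\mathbf I+\gamma_k\mathbf B)\,\mathbf s\in\mathcal K.$$

Hence the rows of any template matrix lie in a space $V_q$ of this form. For regular $\boldsymbol\gamma$, the polynomials $\prod_{k\ne l}(1+\gamma_k\beta)$ are linearly independent, so the rows of $\mathbf T_{\boldsymbol\gamma}$ form a basis of $V_q$. Regular points are dense, so every $V_q$ of this form is a limit of such row spaces.

Now take the sequence $\mathbf X_n\to\mathbf T_*$ from Proposition 2, with the rows of $\mathbf X_n$ in $V_{q_n}$. Along a subsequence, $V_{q_n}$ converges in $\mathbf{Gr}(L,M)$. The limit contains the rows of $\mathbf T_*$ and is itself a limit of row spaces of the $\mathbf T_{\boldsymbol\gamma}$. Equation (15) follows from the continuity of $F$. ∎

The right side of (15) involves the image statistics only through the scalar function $H(\gamma)=\mathbf s^\dagger\mathbf K(\gamma)^{-1}\mathbf s$. Indeed, $\mathbf t_k^\dagger\mathbf K(\gamma_l)\mathbf t_l=\mathbf t_k^\dagger\mathbf s=H(\gamma_k)$. Combining this with the same identity with $k$ and $l$ exchanged gives

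$$C_{kl}=\frac{\gamma_kH(\gamma_k)-\gamma_lH(\gamma_l)}{\gamma_k-\gamma_l},\qquad D_{kl}=-\frac{H(\gamma_k)-H(\gamma_l)}{\gamma_k-\gamma_l},\tag{17}$$

with derivatives on the diagonal. Given $H$ and $H'$, the AUC is obtained from an $L\times L$ eigenproblem and the integral (14).

Under the hypotheses of Proposition 4, no set of $L$ eigenvectors maximizes the AUC. To see this, normalize the eigenvectors with respect to $\mathbf K_2$, and replace $\mathbf t_1$ by $\mathbf t_1\cos\epsilon+\mathbf x\sin\epsilon$, where $\mathbf x$ is an unused eigenvector. The outputs remain independent. The variance $\mu_1$ changes by $O(\epsilon^2)$, which changes the class-1 distribution by $O(\epsilon^2)$ in total variation and hence changes the AUC by $O(\epsilon^2)$. For one sign of $\epsilon$, however, $d_1^2$ grows at a positive linear rate. By (14) and Fatou's lemma, the AUC then grows at least linearly. This confirms, for cyclic $\mathbf s$, what the simulations in [1] suggested.

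## 8. MINIMALITY

A complete class must contain, for each irreducible $\mathbf T$, a matrix with the same channelized statistics. Irreducibility can be tested by counting eigenvalues.

### Proposition 5

(a) For any $\mathbf S$, suppose that the rows of $\mathbf T$ satisfy (7) and

$$\nu\big(\mathbf T\mathbf K(\gamma_l)\mathbf T^\dagger\big)=\nu\big(\mathbf K(\gamma_l)\big),\qquad l=1,\dots,L.\tag{18}$$

Then $\mathbf T$ is irreducible.

(b) Let $\mathbf S=\mathbf s$ be cyclic and $L<M$. Suppose that $\boldsymbol\gamma$ is regular and that every $\mathbf T_{\boldsymbol\gamma}\mathbf K(\gamma_l)\mathbf T_{\boldsymbol\gamma}^\dagger$ is invertible. Then $\mathbf T_{\boldsymbol\gamma}$ is irreducible if and only if (18) holds.

### Proof

(a) Let $\mathbf X$ and $\mathbf N$ satisfy (6). Fix $l$, and put $\mathbf Q=\mathbf K(\gamma_l)$ and $\mathbf A=\mathbf{TQT}^\dagger$. Then $\mathbf{XQX}^\dagger=\mathbf A-\mathbf N$. Also $\mathbf{XQt}_l=\mathbf{TQt}_l$, because $\mathbf{Qt}_l\in\mathcal S$.

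Let $\mathbf e_l$ be the $l$th coordinate vector in $\mathbb R^L$. For $\mathbf y\in\mathbb R^L$ and $c\in\mathbb R$, set $\mathbf w=\mathbf X^\dagger(\mathbf y+c\,\mathbf e_l)-c\,\mathbf t_l$. Expanding gives

$$\mathbf w^\dagger\mathbf Q\mathbf w=\mathbf y^\dagger\mathbf A\mathbf y-(\mathbf y+c\,\mathbf e_l)^\dagger\mathbf N(\mathbf y+c\,\mathbf e_l).\tag{19}$$

Restrict $\mathbf y$ to a subspace of dimension $\nu(\mathbf A)$ on which $\mathbf A$ is negative definite. If $N_{ll}>0$, then (19) is negative for every $(\mathbf y,c)\ne(\mathbf 0,0)$. This gives $\nu(\mathbf Q)\ge\nu(\mathbf A)+1$, contrary to (18). Thus every diagonal entry of $\mathbf N$ vanishes, and $\mathbf N=\mathbf 0$.

(b) It remains to prove necessity. Write $\mathbf T=\mathbf T_{\boldsymbol\gamma}$, with row space $V$. Suppose that (18) fails for $\mathbf Q=\mathbf K(\gamma_l)$, so that $\nu(\mathbf{TQT}^\dagger)<\nu(\mathbf Q)$. Since $\mathbf{TQT}^\dagger$ is invertible, $\mathbb R^M$ is the $\mathbf Q$-orthogonal direct sum of $V$ and $\mathcal X=(\mathbf QV)^\perp$. Hence $\mathbf Q$ takes a negative value on $\mathcal X$. From $\mathbf{Qt}_k=\mathbf s+(\gamma_l-\gamma_k)\mathbf{Bt}_k$ we obtain

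$$\mathbf QV=\operatorname{span}\{\mathbf s,\ \mathbf{Bt}_k:k\ne l\}.$$

The vectors $\mathbf s,\mathbf{Bt}_1,\dots,\mathbf{Bt}_L$ are independent. Indeed, after denominators are cleared, a linear relation among them gives a polynomial of degree at most $L<M$ that annihilates $\mathbf s$. The relation therefore holds among the functions $1$ and $\beta/(1+\gamma_k\beta)$, which are independent.

Consequently $\mathbf{Bt}_l$ is not orthogonal to $\mathcal X$. We can choose $\mathbf x\in\mathcal X$ with $\mathbf x^\dagger\mathbf Q\mathbf x<0$ and $b=\mathbf t_l^\dagger\mathbf B\mathbf x\ne0$. The step (10), with $\mathbf y=\mathbf e_l$ and $\sigma=-2b/(\mathbf x^\dagger\mathbf B\mathbf x)$, now produces a matrix that dominates $\mathbf T$ with $\mathbf N\ne\mathbf 0$. ∎

The determinants required to be nonzero in (b) are rational functions of $\boldsymbol\gamma$, and they are positive at regular points of $(0,1)^L$. Part (b) therefore decides irreducibility for all $\boldsymbol\gamma$ outside a proper algebraic subset of $\mathbb R^L$.

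Domination in the sense of (6) is stronger than having a higher ROC curve, so a smaller family might suffice for ROC comparisons. For strong signals its dimension cannot be smaller.

### Proposition 6

Let $\mathbf s$ be cyclic and $L<M$, and consider the Gaussian classes with mean difference $\rho\,\mathbf s$. For all sufficiently large $\rho$, there is an embedded $L$-dimensional ball in $\mathbf{Gr}(L,M)$ with the following property. For each $V$ in the ball, no other $L$-dimensional channel space has an ROC curve everywhere at least as high as that of $V$.

### Proof

For $0<\gamma<1$, a Gaussian integral gives

$$E_\gamma(V):=-\frac{2}{\gamma(1-\gamma)}\ln\int pr_1^{1-\gamma}pr_2^{\gamma}=\rho^2\,[H(\gamma)-\delta_\gamma(V)]+c_\gamma(V).\tag{20}$$

Here $\delta_\gamma(V)$ is the squared distance from $\mathbf K(\gamma)^{-1}\mathbf s$ to $V$ in the inner product defined by $\mathbf K(\gamma)$. The term $c_\gamma(V)$ is the value for equal means, which is smooth in $(\gamma,V)$ and independent of $\rho$. By the result quoted in Section 2.C, raising the ROC curve cannot lower $E_\gamma$.

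Fix a regular $\boldsymbol\gamma^0\in(0,1)^L$ and put $\epsilon=\rho^{-2}$. Maximizing $\sum_lE_{\gamma_l}$ is equivalent to minimizing $\sum_l(\delta_{\gamma_l}-\epsilon\,c_{\gamma_l})$. At $\epsilon=0$, the unique minimizer is the row space of $\mathbf T_{\boldsymbol\gamma}$.

This minimum is nondegenerate. A tangent vector to the Grassmannian at $V$ is a linear map $V\to\mathbb R^M/V$. The Hessian is twice the sum of the squared quotient norms of the images of the basis vectors $\mathbf t_l$, and so it is positive definite. By compactness and the implicit function theorem, there is a unique global minimizer $V(\boldsymbol\gamma,\epsilon)$ for $(\boldsymbol\gamma,\epsilon)$ near $(\boldsymbol\gamma^0,0)$, and it depends smoothly on the parameters.

At $\epsilon=0$, its derivative in a direction $\dot{\boldsymbol\gamma}$ maps $\mathbf t_l$ to $-\dot\gamma_l\,\mathbf B(\mathbf I+\gamma_l\mathbf B)^{-2}\mathbf s$ modulo $V$. The vector $\mathbf B(\mathbf I+\gamma_l\mathbf B)^{-2}\mathbf s$ is not in $V$. If it were, clearing denominators would give a polynomial identity of degree at most $L<M$, and $\beta/(1+\gamma_l\beta)^2$ would be a combination of functions with only simple poles.

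The derivative is therefore injective, and it remains injective at $\boldsymbol\gamma^0$ for small $\epsilon$. Thus $\boldsymbol\gamma\mapsto V(\boldsymbol\gamma,\epsilon)$ embeds a small ball. A space whose ROC curve is at least as high as that of $V(\boldsymbol\gamma,\epsilon)$ also maximizes $\sum_lE_{\gamma_l}$, so it equals $V(\boldsymbol\gamma,\epsilon)$. ∎

## 9. CONCLUSIONS

For two Gaussian classes with arbitrary means, the AUC-optimal channels are, apart from idle combinations, spanned by generalized Hotelling templates that satisfy (8). These templates reduce to the eigenvectors of [1] when the means agree. Together with their limits, they form a complete class for every decision criterion at once. Completeness extends to several classes, mixtures and noisy channels within the model (4). For two Gaussian classes with a cyclic signal and $L<M$, the design problem has $L$ real parameters, and for strong signals this number cannot be reduced without losing ROC performance.

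Several questions remain. We have no closed form for the optimal $\gamma_l$, and we do not prove that a local search over them finds the global maximum. Proposition 5 does not settle irreducibility on the exceptional parameter set or for limiting matrices. The proof of Proposition 1 diagonalizes two matrices simultaneously, so it does not extend to covariances that do not lie on a line.

## APPENDIX A: EFFECT OF ADDED NOISE

We prove (13). Adding $\epsilon\,\mathbf y\mathbf y^\dagger$ to $\mathbf C$ adds it to both class covariances, so

$$\partial_\epsilon pr_i=\tfrac12\,\partial_{\mathbf y}^2\,pr_i.\tag{A1}$$

Integration by parts gives the de Bruijn-type identities

$$\partial_\epsilon\mathrm{KL1}=-\tfrac12\big\langle(\partial_{\mathbf y}\lambda)^2\big\rangle_1,\qquad \partial_\epsilon\mathrm{KL2}=-\tfrac12\big\langle(\partial_{\mathbf y}\lambda)^2\big\rangle_2,$$

$$\partial_\epsilon\int\sqrt{pr_1pr_2}=\tfrac18\int\sqrt{pr_1pr_2}\,(\partial_{\mathbf y}\lambda)^2 .$$

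Since $\partial_{\mathbf y}\lambda$ is a nonzero affine function, (13) follows for KL1, KL2, J and G(0).

For the AUC, define

$$f(\mathbf v,\mathbf v')=pr_1(\mathbf v)\,pr_2(\mathbf v')-pr_2(\mathbf v)\,pr_1(\mathbf v')$$

and let $\Omega=\{\lambda(\mathbf v)>\lambda(\mathbf v')\}$. The set $\Omega$ is held fixed as the densities vary. Ties have probability zero, so $\Psi=\frac12+\frac12\int_\Omega f$. By (A1),

$$\partial_\epsilon\Psi=\tfrac14\int_\Omega\big(\partial_{\mathbf y}^2f+\partial_{\mathbf y}'^{\,2}f\big),\tag{A2}$$

where the primed derivative acts on $\mathbf v'$. At $\epsilon=0$ we have

$$f=pr_2(\mathbf v)\,pr_2(\mathbf v')\big[e^{\lambda(\mathbf v)}-e^{\lambda(\mathbf v')}\big],$$

so $\Omega=\{f>0\}$.

Restrict $f$ to a line $\sigma\mapsto(\mathbf v+\sigma\mathbf y,\mathbf v')$. Because $\lambda$ is at most quadratic, $f$ is positive on at most two intervals. On each of them, the integral of $f''$ is the slope at the right endpoint minus the slope at the left endpoint. The first slope is nonpositive and the second is nonnegative, with slope zero at an infinite endpoint. The integral over the line's intersection with $\Omega$ is therefore nonpositive, and it is negative if $f$ has a simple zero on the line.

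Choose $\mathbf v_0$ with $\partial_{\mathbf y}\lambda(\mathbf v_0)\ne0$. The line through $(\mathbf v_0,\mathbf v_0)$ has a simple zero, and so do all nearby parallel lines. By Fubini's theorem, the first term in (A2) is negative. The same argument on lines in $\mathbf v'$ shows that the second is nonpositive. This proves (13).

## APPENDIX B: AUC

The ideal-observer AUC satisfies the identity [18]

$$\mathrm{AUC}=1-\frac1{4\pi}\int_{-\infty}^\infty\Big|\big\langle e^{(1/2+i\alpha)\lambda}\big\rangle_2\Big|^2\frac{d\alpha}{\alpha^2+1/4}.\tag{B1}$$

For one output with class distributions $\mathcal N(d,\mu)$ and $\mathcal N(0,1)$, put $w=z+(1-z)\mu$. A Gaussian integral gives

$$\langle e^{z\lambda}\rangle_2=\mu^{(1-z)/2}\,w^{-1/2}\exp\left[-\frac{z(1-z)d^2}{2w}\right].\tag{B2}$$

At $z=\frac12+i\alpha$ we have

$$z(1-z)=u,\qquad \operatorname{Re}w=\frac{1+\mu}{2},\qquad |w|^2=\mu\big[1+u(\mu+\mu^{-1}-2)\big].$$

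Taking the squared modulus of (B2) and multiplying over the independent outputs gives (14).
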